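# CHARACTERIZING HOW THE RATE OF THE AUGMENTED LAGRANGE METHOD DEPENDS ON THE PENALTY PARAMETER WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Jacobian uniqueness conditions, the augmented Lagrangian method converges from any given multiplier with a ratio $O(1/c)$ when the penalty parameter $c$ is large. We study what replaces this law without constraint qualifications, for subproblems solved exactly over a compact set. If the value function is calm and epi-differentiable, the multiplier update tends, as $c\to\infty$, to the relaxation method for a system of linear inequalities given by the subderivative of the value function. This determines the limiting one-step ratio constant. For arbitrary continuous data, the one-step ratio tends to zero from every initial multiplier if and only if the value function is calm and epi-differentiable with a convex subderivative. When some multiplier at the unique solution satisfies strict complementarity and second-order sufficiency, this holds if the multiplier set has dimension at most two. In dimension three, every number in $(0,1)$ occurs as an exact Q-linear rate that no increase of $c$ improves. Finally, for $C^3$ data under second-order sufficiency, suppose that the relaxation sequence is unique and stops at a critical multiplier satisfying a nondegeneracy condition. Apart from borderline cases, the ratio is then asymptotic to an explicit multiple of $c^{-1/2}$ or of $c^{-1/4}$.

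*Mathematics subject classification:* 90C30, 90C31.

*Key words:* Nonlinear programming, Augmented Lagrangian method, Rate of convergence, Value function, Critical multipliers, Relaxation method.

## 1. Introduction

This paper concerns the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0,\quad x\in X. \tag{1.1}$$

Here $X\subset\mathbb R^n$ is compact, the functions $f$, $h$, $g$ are continuous with values in $\mathbb R$, $\mathbb R^{m_1}$, $\mathbb R^{m_2}$, and a feasible point exists. In a local analysis, $X$ is a small ball around a strict local minimizer. Put $m=m_1+m_2$, $G=(h,g)$, $K=\{0\}\times\mathbb R^{m_2}_-$ and $K^\circ=\mathbb R^{m_1}\times\mathbb R^{m_2}_+$. With $\Pi$ denoting projection, the Lagrangian and the augmented Lagrangian are

$$L(x,y)=f(x)+\langle y,G(x)\rangle,\qquad L_c(x,y)=f(x)+\frac1{2c}\Big(\|\Pi_{K^\circ}(y+cG(x))\|^2-\|y\|^2\Big).$$

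We study the augmented Lagrangian method (ALM) of Hestenes [10], Powell [15] and Rockafellar [17] in its exact form.

**Step 0.** Choose $y^0\in\mathbb R^m$ and $c_0>0$, and put $k=0$.

**Step 1.** Find a global minimizer $x^{k+1}$ of $L_{c_k}(\cdot,y^k)$ over $X$, and put $y^{k+1}=\Pi_{K^\circ}(y^k+c_kG(x^{k+1}))$.

**Step 2.** Choose $c_{k+1}\ge c_k$, increase $k$ by one, and return to Step 1.

The classical theorem of Bertsekas [2, 3] assumes the Jacobian uniqueness conditions: linear independence of the active gradients, strict complementarity and second-order sufficiency. It allows an *arbitrary* initial multiplier once $c$ is large, and it gives a ratio $O(1/c)$. Zhang, Zhang and Wu [21] work out the inequality constrained case and express the ratio constant through the Hessian of the value function.

Fernández and Solodov [6] removed linear independence and strict complementarity, but they require $y^0$ to be close to a multiplier satisfying second-order sufficiency. The later results of Izmailov, Kurennoy and Solodov [11], Rockafellar [18], and Hang and Sarabi [9] are also local in the multiplier. When multipliers are not unique, this is a real restriction, since dual iterates can be attracted to critical multipliers [12]. To our knowledge, the literature does not determine how the rate from a given, possibly remote, multiplier then depends on $c$.

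We show that the answer is governed first by the *first-order* subderivative of the value function.

1. When the value function is calm and epi-differentiable, the update tends to the relaxation method of Agmon [1] and Motzkin and Schoenberg [13]. This gives the exact limiting one-step ratio constant (Theorem 3.1).
2. With no assumption beyond those on (1.1), the one-step ratio tends to zero from every initial multiplier exactly when the value function is calm and epi-differentiable with a convex subderivative (Theorem 3.2).
3. If only linear independence is dropped from the Jacobian uniqueness conditions, convexity holds for multiplier sets of dimension at most two. In dimension three, the rate can be any number in $(0,1)$, whatever large penalties are used (Corollary 3.1 and Theorem 3.3).
4. Convexity does not restore the order $1/c$. For $C^3$ data and under a nondegeneracy condition, we obtain the orders $c^{-1/2}$ and $c^{-1/4}$ with explicit constants (Theorem 4.1). Both occur on open sets of initial multipliers, already for a one-dimensional multiplier set.

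All results use exact minimizers in Step 1. The formulas in item 4 also require the limiting relaxation sequence to be unique and finite.

Section 2 relates the multiplier update to the value function and finds its limit. Section 3 studies the limiting ratio constant. Section 4 derives the asymptotic formulas for the ratio.

## 2. Properties of the Value Function and the Multiplier Update

The value function

$$p(u)=\inf\{f(x):x\in X,\ G(x)+u\in K\}$$

is lower semicontinuous, bounded below, and finite at $0$. Define

$$p_c(v)=c\,[p(v/c)-p(0)],\qquad \mathrm dp(v)=\liminf_{c\to\infty,\ v'\to v}p_c(v'),$$

$$S=\{y:\langle y,v\rangle\le \mathrm dp(v)\ \text{for all }v\}. \tag{2.1}$$

Thus $\mathrm dp$ is the subderivative and $S$ is the regular subdifferential of $p$ at $0$ [19]. Equivalently, $y\in S$ means $p(u)\ge p(0)+\langle y,u\rangle+o(\|u\|)$.

**Definition 2.1.** *The function $p$ is* calm *if $p(u)\ge p(0)-M\|u\|$ for some $M$ and all $u$. It is* epi-differentiable *if, for every $v$ and every sequence $c_j\to\infty$, there are $v_j\to v$ with $p_{c_j}(v_j)\to\mathrm dp(v)$.*

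Since $p$ is bounded below, calmness need only be checked near $0$, and it is equivalent to $\mathrm dp>-\infty$. Epi-differentiability is automatic for semialgebraic data. Indeed, the distance from a fixed point to the epigraph of $p_c$ is then a bounded semialgebraic function of $c$, so it has a limit.

Let $T_c(y)$ be the set of multipliers $y^+$ that Step 1 can produce from $y$ with penalty $c$. Put

$$\varphi_c(y)=\max_v\Big\{\langle y,v\rangle-\tfrac12\|v\|^2-p_c(v)\Big\}. \tag{2.2}$$

This function is finite, convex and nonnegative.

**Lemma 2.1.** *We have $y^+\in T_c(y)$ if and only if $v=y-y^+$ attains the maximum in (2.2), and then $v\in\partial\varphi_c(y)$. If $p$ is calm, then $\|v\|\le2(\|y\|+M)$, and the subproblem solutions approach the solution set of (1.1) as $c\to\infty$ with $y$ bounded.*

*Proof.* As in [17], minimize $f(x)-\langle y,u\rangle+\frac c2\|u\|^2$ over $x\in X$ and $G(x)+u\in K$. Minimizing first in $u$ gives $L_c(x,y)$, at the unique $u$ with $y-cu=\Pi_{K^\circ}(y+cG(x))$. Minimizing first in $x$ gives (2.2) with $v=cu$. This proves the first statement.

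The bound on $v$ follows from $\varphi_c\ge0$. Hence $u\to0$, and the inequality $f(x)\le p(0)+\langle y,u\rangle$ gives the last statement. □

For calm $p$, the function $\mathrm dp$ is lower semicontinuous and positively homogeneous, with $\mathrm dp(0)=0$. Define

$$T(y)=y-\operatorname*{argmax}_v\Big\{\langle y,v\rangle-\tfrac12\|v\|^2-\mathrm dp(v)\Big\},\qquad s(y)=\max_{\|e\|\le1}\{\langle y,e\rangle-\mathrm dp(e)\}.$$

**Lemma 2.2.** *Let $p$ be calm. If $y\in S$, then $T(y)=\{y\}$. Otherwise $s(y)>0$, and $T(y)$ consists of the points $y-s(y)e$, where $e$ is a unit vector attaining $s(y)$. Moreover,*

$$\|y'-w\|^2\le\|y-w\|^2-s(y)^2\qquad(y'\in T(y),\ w\in S). \tag{2.3}$$

*In particular, $T(y)=\{\Pi_Sy\}$ whenever $s(y)=\operatorname{dist}(y,S)$.*

*Proof.* Write $v=te$ with $\|e\|=1$ and maximize over $t\ge0$. For $y\notin S$, the point $y-s(y)e$ is the projection of $y$ onto the half-space $\{w:\langle w,e\rangle\le\mathrm dp(e)\}$. This half-space contains $S$, which gives (2.3). □

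So $T$ projects onto a farthest half-space of the system (2.1). This is the relaxation method of [1, 13].

**Proposition 2.1.** *Let $p$ be calm and epi-differentiable. If $c_j\to\infty$, $y_j\to y$ and $y_j^+\in T_{c_j}(y_j)$, then $\{y_j^+\}$ is bounded and its cluster points lie in $T(y)$.*

*Proof.* Boundedness follows from Lemma 2.1. Pass to a subsequence with $v_j=y_j-y_j^+\to v$. Given $v'$, choose $v_j'\to v'$ with $p_{c_j}(v_j')\to\mathrm dp(v')$. Compare $v_j$ with $v_j'$ in (2.2) and use $\liminf p_{c_j}(v_j)\ge\mathrm dp(v)$. This gives

$$\langle y,v\rangle-\tfrac12\|v\|^2-\mathrm dp(v)\ge\langle y,v'\rangle-\tfrac12\|v'\|^2-\mathrm dp(v').\qquad\square$$

We next compute these objects for smooth problems. At a feasible point $\bar x$, let $\Lambda$ be the polyhedron of Lagrange multipliers, and put

$$\mathcal C=\{d:\nabla f(\bar x)^\top d\le0,\ \mathcal Jh(\bar x)d=0,\ \nabla g_i(\bar x)^\top d\le0\text{ if }g_i(\bar x)=0\},$$

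$$Q(y,d)=\tfrac12d^\top\nabla^2_{xx}L(\bar x,y)d,\qquad\Lambda(d)=\{y\in\Lambda:Q(y,d)\ge0\}.$$

**Definition 2.2.** *Condition* (A) *holds if:*

*(i) $\bar x\in\operatorname{int}X$ is the unique solution of (1.1);*

*(ii) $f$ and $G$ are $C^2$ near $\bar x$, and $\Lambda\ne\emptyset$;*

*(iii) for each $d\in\mathcal C\setminus\{0\}$, some $y\in\Lambda$ has $Q(y,d)>0$.*

*A multiplier $y$ satisfies the* second-order sufficient condition (SOSC) *if $Q(y,d)>0$ for all $d\in\mathcal C\setminus\{0\}$.*

Conditions (ii) and (iii) make $\bar x$ a strict local minimizer [4], so (i) then holds when $X$ is a small ball.

The first formula below is known for directional derivatives under a directional constraint qualification; see Gauvin and Janin [7] and Bonnans and Shapiro [4]. For the subderivative, no qualification is needed. We write $\sigma_E$ for the support function of a set $E$.

**Proposition 2.2.** *Under (A), $p$ is calm and epi-differentiable, and*

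$$\mathrm dp(v)=\min_{d\in\mathcal C}\ \sup_{y\in\Lambda}\{\langle y,v\rangle+Q(y,d)\}=\min_{d\in\mathcal C}\sigma_{\Lambda(d)}(v). \tag{2.4}$$

*Consequently,*

$$S=\bigcap_{d\in\mathcal C}\Lambda(d),\qquad s(y)=\max_{d\in\mathcal C}\operatorname{dist}(y,\Lambda(d)), \tag{2.5}$$

*and $T(y)$ consists of the projections of $y$ onto the farthest sets $\Lambda(d)$.*

*Proof.* Take $\bar x=0$, and denote the supremum in (2.4) by $\Phi(v,d)$.

Suppose that $\mathrm dp(v)<\infty$. Choose $t_j\downarrow0$ and $v_j\to v$ with $p_{1/t_j}(v_j)\to\mathrm dp(v)$, and let $x_j$ attain $p(t_jv_j)$. Then $x_j\to0$ by (i). For $y\in\Lambda$ we have $\langle y,G(x_j)+t_jv_j\rangle\le0$, so

$$Q(y,x_j)+o(\|x_j\|^2)+t_j\langle y,v_j\rangle\le t_j\,p_{1/t_j}(v_j).$$

If $\|x_j\|^2/t_j\to\infty$ along a subsequence, a cluster point $d$ of $x_j/\|x_j\|$ lies in $\mathcal C$ and has $Q(y,d)\le0$ for all $y\in\Lambda$. This contradicts (iii). So $x_j/\sqrt{t_j}$ has a cluster point $d\in\mathcal C$, and $\Phi(v,d)\le\mathrm dp(v)$. In particular, $p$ is calm.

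Conversely, let $d\in\mathcal C$ and $\Phi(v,d)<\infty$. By linear programming duality, there is $\zeta$ such that

$$\nabla f(0)^\top\zeta+\tfrac12f''(0)(d,d)=\Phi(v,d),$$

and such that $\nabla G_i(0)^\top\zeta+\frac12G_i''(0)(d,d)+v_i$ is zero for the equalities and nonpositive for the active inequalities. Put $x_t=\sqrt t\,d+t\zeta$. Then

$$f(x_t)\le f(0)+t\Phi(v,d)+o(t),\qquad G(x_t)+tv_t\in K\ \text{ for some }v_t\to v.$$

This proves epi-differentiability and the first equality in (2.4).

Each $\Lambda(d)$ is a nonempty polyhedron, so duality also gives $\inf_{t\ge0}\Phi(v,\sqrt t\,d)=\sigma_{\Lambda(d)}(v)$. This proves the second equality and the formula for $S$.

Finally, for a nonempty closed convex set $E$, the function $\langle y,v\rangle-\frac12\|v\|^2-\sigma_E(v)$ has maximum $\frac12\operatorname{dist}(y,E)^2$, attained only at $v=y-\Pi_Ey$. The statements about $s$ and $T$ follow. □

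Thus $S$ is the set of multipliers at which the Hessian of the Lagrangian is nonnegative on $\mathcal C$. Under the Jacobian uniqueness conditions, it consists of the unique multiplier.

## 3. The Rate of Convergence for Large Penalty Parameters

Suppose that $p$ is calm and $S\ne\emptyset$. Let $B\not\subset S$ be an open ball centered at a point $\bar y\in S$, and define

$$\varrho=\sup_{y\in B\setminus S,\ y'\in T(y)}\frac{\operatorname{dist}(y',S)}{\operatorname{dist}(y,S)},\qquad\theta=\inf_{y\in B\setminus S}\frac{s(y)}{\operatorname{dist}(y,S)}.$$

Both numbers depend only on $B$ and $\mathrm dp$. The triangle inequality and (2.3) give

$$1-\theta\le\varrho\le\sqrt{1-\theta^2}. \tag{3.1}$$

The upper bound is the standard estimate for the relaxation method [1, 8].

**Theorem 3.1.** *Let $p$ be calm and epi-differentiable, with $S\neq\emptyset$. For each compact $B'\subset B$, there is a function $\varepsilon(c)$, tending to $0$ as $c\to\infty$, such that*

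$$\operatorname{dist}(y^+,S)\le\varrho\operatorname{dist}(y,S)+\varepsilon(c)\qquad(y\in B',\ y^+\in T_c(y)). \tag{3.2}$$

*No smaller constant has this property, however the subproblem solutions are selected. If $\varrho<1$ and $y^0\in B$, there are numbers $\bar c_k$ such that every run with $c_k\ge\bar c_k$ has $y^k\to y^\infty\in S$ and*

$$\limsup_{k\to\infty}\|y^k-y^\infty\|^{1/k}\le\varrho.$$

*Proof.* Proposition 2.1 and compactness give (3.2). By Lemma 2.2, we can choose $\varepsilon(c)$ so that also

$$\|y^+-\bar y\|\le\|y-\bar y\|+\varepsilon(c),\qquad\|y^+-y\|\le\operatorname{dist}(y,S)+\varepsilon(c). \tag{3.3}$$

To prove minimality, take $y\in B\setminus S$ and $y'=y-s(y)e\in T(y)$. For $t>0$ and $\|e'\|\le1$,

$$\langle y+te,e'\rangle-\mathrm dp(e')\le s(y)+t\langle e,e'\rangle\le s(y)+t,$$

with equality throughout exactly when $e'=e$. Hence $T(y+te)=\{y'\}$, and every selection from $T_c(y+te)$ tends to $y'$. Any admissible constant is therefore at least $\operatorname{dist}(y',S)/\operatorname{dist}(y+te,S)$ for small $t$. Now let $t\downarrow0$.

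For the last statement, let $B'\subset B$ be a concentric closed ball with $y^0$ in its interior. Choose $\bar c_k$ so that $\varepsilon(c)\le\varepsilon_0/k!$ for $c\ge\bar c_k$, with $\varepsilon_0$ small. By (3.3), the iterates stay in $B'$. By (3.2) and (3.3), both $\operatorname{dist}(y^k,S)$ and $\|y^{k+1}-y^k\|$ are $O(\rho^k)$ for every $\rho>\varrho$. □

If $p$ is calm and epi-differentiable but $S=\emptyset$, Proposition 2.1 shows instead that $\|y^+-y\|$ stays away from zero on bounded sets as $c\to\infty$.

The next theorem says when the ratio constant vanishes. Its condition (a) refers only to the iterates, and it follows from the classical $O(1/c)$ estimate. The equivalence of (c) and (d) is analogous to Shapiro's criterion for directional differentiability of a metric projection at a boundary point [20].

**Theorem 3.2.** *For any problem (1.1), the following are equivalent.*

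*(a) For every $y^0\in\mathbb R^m$, we have $\|y^2-y^1\|\to0$ as $c_0\to\infty$, uniformly in $c_1\ge c_0$ and in the choice of subproblem solutions.*

*(b) $S\ne\emptyset$, and $\sup_{y^+\in T_c(y)}\operatorname{dist}(y^+,S)\to0$ as $c\to\infty$, for every $y\in\mathbb R^m$.*

*(c) $S\ne\emptyset$, and $\sup_{y^+\in T_c(y)}\|y^+-\Pi_Sy\|\to0$ as $c\to\infty$, uniformly on bounded sets.*

*(d) $p$ is calm and epi-differentiable, and $\mathrm dp$ is convex.*

*Proof.* (a)⇒(b). Fix $y^0$ and $\varepsilon>0$. Let $c_0$ be so large that $\|y^2-y^1\|\le\varepsilon$ for all choices in (a). For $y^1\in T_{c_0}(y^0)$, put

$$\psi(c)=\max_u\Big\{\langle y^1,u\rangle-\tfrac c2\|u\|^2-p(u)+p(0)\Big\}\ge0.$$

For $c\ge c_0$, each maximizer $u_c$ has $\|u_c\|\le\varepsilon/c$, by Lemma 2.1. Lower semicontinuity of $p$ therefore gives $\psi(c)\to0$.

The function $\psi$ is convex and has the subgradient $-\frac12\|u_c\|^2\ge-\varepsilon^2/(2c^2)$ at $c$. Integration from $c$ to $\infty$ yields $\psi(c)\le\varepsilon^2/(2c)$. Taking $c=\varepsilon/\|u\|$, we get

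$$p(u)\ge p(0)+\langle y^1,u\rangle-\varepsilon\|u\|\qquad(\|u\|\le\varepsilon/c_0).$$

So $p$ is calm, and $y^1$ stays bounded as $c_0\to\infty$. Moreover, $\mathrm dp\ge\langle y^1,\cdot\rangle-\varepsilon\|\cdot\|$. Since $\varepsilon$ is arbitrary, every cluster point of $y^1$ lies in $S$.

(b)⇒(c) and (d). Since $S\ne\emptyset$, the function $p$ is calm. Fix $y$, and put $w=\Pi_Sy$ and $v=y-w$. On bounded sets we have $p_c\ge\langle w,\cdot\rangle-o(1)$ uniformly. Hence $\limsup_c\varphi_c(y)\le\frac12\|v\|^2$.

For the reverse inequality, let $y_i=w+(i/N)v$ and $y_i^+\in T_c(y_i)$. Since $v$ is normal to $S$ at $w$,

$$\langle y_i-y_i^+,v\rangle\ge\frac iN\|v\|^2-\|v\|\operatorname{dist}(y_i^+,S).$$

The subgradient inequality and $\varphi_c(w)\ge0$ give

$$\varphi_c(y)\ge\frac1N\sum_{i=0}^{N-1}\langle y_i-y_i^+,v\rangle.$$

Letting $c\to\infty$ and then $N\to\infty$, we conclude that $\varphi_c\to\frac12\operatorname{dist}(\cdot,S)^2$ pointwise.

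If finite convex functions converge pointwise to a differentiable function, their subgradients along any convergent sequence of points converge to the gradient at the limit point [16, Theorem 24.5]. Here the gradient is $y-\Pi_Sy$, so (c) follows.

For $v_c\in y-T_c(y)$, we now have $v_c\to v$ and

$$p_c(v_c)=\langle y,v_c\rangle-\tfrac12\|v_c\|^2-\varphi_c(y)\to\langle w,v\rangle=\sigma_S(v).$$

Every $v$ in the relative interior of $\operatorname{dom}\sigma_S$ arises in this way: take $y=w+v$ with $w\in\partial\sigma_S(v)$. Every other point of $\operatorname{dom}\sigma_S$ is a limit of such points along a segment, with convergence of the values. A diagonal argument and the inequality $\mathrm dp\ge\sigma_S$ show that $p$ is epi-differentiable with $\mathrm dp=\sigma_S$. This is (d).

(d)⇒(b). A proper, lower semicontinuous, sublinear function is a support function. Hence $S\ne\emptyset$, $\mathrm dp=\sigma_S$ and $s=\operatorname{dist}(\cdot,S)$. Apply Lemma 2.2 and Proposition 2.1.

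(c)⇒(a). Both $y^1$ and $y^2$ tend to $\Pi_Sy^0$. □

**Corollary 3.1.** *Let (A) hold and $S\ne\emptyset$.*

*(i) If some multiplier $\bar y$ satisfies SOSC, then $\varrho<1$ for every ball $B\not\subset S$ centered at $\bar y$.*

*(ii) The conditions of Theorem 3.2 hold if $\dim\Lambda\le1$. They also hold if $\dim\Lambda=2$ and $\mathcal C$ is a subspace, which is the case when some multiplier is strictly complementary.*

*Proof.* (i) Let $R$ be the radius of $B$. Choose $\sigma,\ell>0$ so that, for unit $d\in\mathcal C$, we have $Q(\bar y,d)\ge\sigma$ and $Q(\cdot,d)$ is $\ell$-Lipschitz. For $y\in B$, write $s=s(y)$ and $y_1=\Pi_\Lambda y$.

By (2.5), $\|y-y_1\|\le s$ and $\operatorname{dist}(y_1,\Lambda(d))\le s$. Thus $Q(y_1,d)\ge-\ell s$, and

$$y_1+\frac{\ell s}{\sigma+\ell s}(\bar y-y_1)\in S.$$

Therefore $\theta\ge(1+\ell R/\sigma)^{-1}$, and (3.1) applies.

(ii) If $\dim\Lambda\le1$, the sets $\Lambda(d)$ are closed intervals on a line with nonempty intersection $S$. Then (2.5) gives $s=\operatorname{dist}(\cdot,S)$, so (b) holds.

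In the second case, take $d_1,d_2\in\mathcal C$. Let $A(y)$ be the $2\times2$ matrix with entries $\frac12d_i^\top\nabla^2_{xx}L(\bar x,y)d_j$. Symmetric $2\times2$ matrices form a three-dimensional space. So there is a symmetric $W\ne0$ such that $\langle A(y),W\rangle$ has a constant value $\omega$ on $\Lambda$.

Since $A(y)\succeq0$ for $y\in S$, we can choose the sign of $W$ so that $\omega\le0$ and $W\not\succeq0$. Then $I+tW=\xi\xi^\top$ for some $t>0$ and $\xi\in\mathbb R^2$. For $d=\xi_1d_1+\xi_2d_2\in\mathcal C$,

$$Q(y,d)=Q(y,d_1)+Q(y,d_2)+t\omega\le Q(y,d_1)+Q(y,d_2)\qquad(y\in\Lambda).$$

By (2.4), $\mathrm dp$ is subadditive, and hence convex. □

The last argument is the usual rank reduction for quadratic forms; compare Dines [5] and Pataki [14]. The subspace assumption cannot be omitted. For the problem $\min\{x_1x_2:x_1^2=x_2^2=0,\ x\ge0\}$, we have $\dim\Lambda=2$, and (2.4) gives $\mathrm dp(-t_1,-t_2,0,0)=\sqrt{t_1t_2}$ for $t_1,t_2\ge0$.

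In dimension three, nonconvexity can slow down the whole sequence.

**Theorem 3.3.** *Given $\rho\in(0,1)$, choose $\alpha\in(\pi/4,\pi/2)$ with $\rho=-\cos2\alpha$. Let $X$ be the unit disc, let $f=0$, and let the only constraints be*

$$h(x)=\big((x_1^2+x_2^2)\cos\alpha,\ (x_1^2-x_2^2)\sin\alpha,\ 2x_1x_2\sin\alpha\big)=0.$$

*Then SOSC holds at $\bar x=0$ with the multiplier $e_1=(1,0,0)$. Suppose that $y^0\ne0$ and that the angle between $-y^0$ and $e_1$ is less than $\alpha$.*

*(i) For all penalty parameters $c_k\ge\|y^0\|$, we have $\|y^{k+1}\|=\rho\|y^k\|$ for every $k\ge1$.*

*(ii) Add continuous terms of size $O(\|x\|^3)$ to $f$ and $h$, so that $0$ remains the only feasible point, and fix $\gamma>1/\rho$. If $c_0$ is large enough and $c_k\ge\gamma^kc_0$, then $\|y^{k+1}\|/\|y^k\|\to\rho$.*

*Proof.* SOSC holds because $Q(e_1,d)=\|d\|^2\cos\alpha$.

(i) The set $h(\mathbb R^2)$ is the surface of the circular cone with axis $e_1$ and half-angle $\alpha$, and $\|h(x)\|=\|x\|^2$. For $c\ge\|y\|$, Step 1 makes $ch(x)$ a point of this surface nearest to $-y$.

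Let $\beta<\alpha$ be the angle between $-y$ and $e_1$. A nearest generator is coplanar with $e_1$ and $y$, and $y^+=y+ch(x)$ is orthogonal to it. Therefore

$$\|y^+\|/\|y\|=\sin(\alpha-\beta),\qquad\beta^+=\pi/2-\alpha<\alpha. \tag{3.4}$$

From the second step on, the ratio is $\sin(2\alpha-\pi/2)=\rho$.

(ii) Let $\delta=\|y\|$ be bounded and let $c\delta\to\infty$. On $X$, the norm of the perturbed $h$ lies between two positive multiples of $\|x\|^2$. Thus $L_c(x,y)\le0$ gives $\|x\|=O(\sqrt{\delta/c}+1/c)=O(\sqrt{\delta/c})$.

Substitute $x=\sqrt{\delta/c}\,\xi$ and multiply $L_c$ by $c/\delta^2$. On bounded sets of $\xi$, the result is the unperturbed function $L_1(\xi,y/\delta)$ up to $O((c\delta)^{-1/2})$. By compactness, (3.4) holds up to $o(1)$, uniformly for $\beta$ in a compact subset of $[0,\alpha)$.

Fix $\rho'\in(1/\gamma,\rho)$. For large $c_0$, induction shows that the angles stay near $\pi/2-\alpha$ and the ratios lie in $(\rho',1)$ for $k\ge1$. Indeed, as long as this holds, $c_k\|y^k\|$ is at least a fixed multiple of $c_0(\gamma\rho')^k$. This bound tends to infinity, so the ratios tend to $\rho$. □

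**Remark 3.1.** The Mangasarian–Fromovitz condition does not prevent (i). Let $A$ be a $4\times3$ matrix with orthonormal columns orthogonal to $\mathbf 1=(1,1,1,1)$. Minimize $x_0$ subject to $Ah(x)\le x_0\mathbf 1$, over $[-1,1]\times X$. At the origin, this problem satisfies that condition, and the multiplier $\frac14\mathbf 1+\frac15Ae_1$ satisfies strict complementarity and SOSC.

For the multiplier $\frac14\mathbf 1+Ay$ with $\|y\|<\frac14$, minimizing $L_c$ over $x_0\in\mathbb R$ gives

$$\max\Big\{\langle y',h(x)\rangle-\tfrac1{2c}\|y'-y\|^2:\ \tfrac14\mathbf 1+Ay'\ge0\Big\}.$$

If $\|y+ch(x)\|\le\frac14$, this equals the augmented Lagrangian of Theorem 3.3 and is attained at $x_0=0$. Otherwise it is positive. So the iterates $y^k$ are the same as in (i).

## 4. Asymptotic Convergence Rates of the Multipliers

We now compute the ratio when the relaxation method stops after finitely many steps. In this section, (A) holds, $f$ and $G$ are $C^3$ near $\bar x=0$, and $w\in S$ is strictly complementary. Then $\mathcal C$ is a subspace. Let $V$ be the subspace parallel to the affine hull of $\Lambda$, and put $H=\nabla^2_{xx}L(0,w)$.

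**Definition 4.1.** *A strictly complementary multiplier $w\in S$ is* simple *if the zeros of $Q(w,\cdot)$ in $\mathcal C$ form a line $\mathbb Rd$, and $Hd\ne0$.*

A simple multiplier is critical in the sense of [12]. Since $Hd\perp\mathcal C$, the equation

$$Hd+\mathcal JG(0)^\top\eta=0$$

has solutions that vanish on the inactive indices. Let $\eta\ne0$ be the one of least norm, and put

$$q=\Pi_VG''(0)(d,d),\qquad\kappa=\tfrac12\|q\|^2,\qquad b=\tfrac16D^3_xL(0,w)(d,d,d)+\tfrac12\langle\eta,G''(0)(d,d)\rangle. \tag{4.1}$$

We have $Q(y,d)=\frac12\langle y-w,q\rangle$ on $\Lambda$, so $q\ne0$ by (A).

**Reduction to equality constraints.** The symbols $O$ and $o$ below refer to an arbitrary sequence of ALM steps $(c,y,x,y^+)$ with

$$c\to\infty,\qquad y\text{ bounded},\qquad y^+\to w. \tag{4.2}$$

Then $x\to0$, by Lemma 2.1. On a fixed neighborhood of $0$, the inactive constraints add only a constant to $L_c$, and their new multipliers are zero.

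Treating the active inequalities as equalities can only increase $L_c$. It leaves the value at $x$ unchanged, because the corresponding components of $y^+$ are positive. So $x$ also minimizes the equality constrained version of $L_c$ on that neighborhood, with the same update. We therefore delete the inactive constraints and treat the others as equalities.

With $J=\mathcal JG(0)$, we now have $\mathcal C=\ker J$ and $V=\ker J^\top$. Write

$$y=y_\parallel+\nu,\qquad y_\parallel\in w+V,\qquad\nu\perp V,$$

and put $a=G(x)-\Pi_VG(x)$. The update becomes

$$\nu^+=\nu+ca,\qquad y^+_\parallel=y_\parallel+c\,\Pi_VG(x). \tag{4.3}$$

The pair $(a,\Pi_{\mathcal C}x)$ is a system of $C^3$ coordinates near $0$.

**Expansions at a simple multiplier.** Let $w$ be simple. Put $Z=\mathcal C\cap d^\perp$ and write $\Pi_{\mathcal C}x=td+z$ with $z\in Z$. The matrix $H$ is positive definite on $Z$. In the coordinates $(a,t,z)$, Taylor's formula gives

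$$L(x,w)-f(0)=\tfrac12z^\top Hz-t\langle\eta,a\rangle+bt^3+O\big((\|a\|+\|x\|^2)(\|a\|+\|z\|)\big)+o(\|x\|^3), \tag{4.4}$$

$$\Pi_VG(x)=\tfrac12t^2q+O\big(\|x\|(\|a\|+\|z\|)+\|x\|^3\big). \tag{4.5}$$

To check the coefficient $b$, note that the curve $a=0$, $z=0$ is $x=td+t^2\zeta+O(t^3)$, where $J\zeta=-\frac12(G''(0)(d,d)-q)$. Hence $d^\top H\zeta=-\langle\eta,J\zeta\rangle=\frac12\langle\eta,G''(0)(d,d)\rangle$.

For $y$ near $w$, define

$$\chi(y)=\min_{z\in Z}2Q(y_\parallel,d+z),$$

and let $d_y=d+z$ at the minimizer. Both $\chi$ and $d_y$ are smooth, with $\chi(w)=0$ and $\nabla\chi(y)=\Pi_VG''(0)(d_y,d_y)$. In particular, $\nabla\chi(w)=q$. Near $w$,

$$S=\{y\in w+V:\chi(y)\ge0\}. \tag{4.6}$$

We abbreviate $\chi=\chi(y)$ and $\chi^+=\chi(y^+)$. In the next three lemmas, $w$ is simple.

**Lemma 4.1.** *Under (4.2), $z=O(\|a\|)+o(|t|)$, and*

$$\nu^+=t\eta+O(\|a\|)+o(|t|), \tag{4.7}$$

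$$\chi^+t+3bt^2=\langle\eta,a\rangle+o(\|a\|+t^2). \tag{4.8}$$

*Proof.* The point $x$ is stationary for $L(\cdot,y^+)=L(\cdot,y^+_\parallel)+\langle\nu^+,a\rangle$. The function $L(\cdot,y_\parallel^+)$ has zero gradient at $0$ and tends to $L(\cdot,w)$ in $C^3$. In view of the Taylor coefficients in (4.4), stationarity in $z$ gives the bound on $z$. Stationarity in $a$ then gives (4.7).

Now differentiate in the direction $d_{y^+}$ with $a$ fixed. By the definition of $d_{y^+}$, the quadratic part contributes $\chi^+t-\langle\eta,a\rangle+o(\|a\|)$. The remaining part contributes

$$3bt^2+O\big(\|x\|(\|a\|+\|z\|)\big)+o(\|x\|^2)=3bt^2+o(\|a\|+t^2).$$

The sum is zero, which proves (4.8). □

The next lemma describes a step with $y_\parallel$ outside $S$.

**Lemma 4.2.** *Assume (4.2). Suppose that $y_\parallel=w'-\frac12c\tau^2\nabla\chi(w')$, where $\tau>0$, $w'\in w+V$, $\chi(w')=0$ and $w'\to w$. Suppose also that*

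$$c\tau\to\infty,\qquad\nu=O(c\tau^2),\qquad\frac{\langle\eta,\nu\rangle}{c\tau^2}\to r\ne-b.$$

*Then $t/\tau\to-\operatorname{sgn}(r+b)$, and*

$$\nu^+=t(\eta+o(1)),\qquad\chi^+=-t(r+3b+o(1)). \tag{4.9}$$

*Proof.* Since $y$ is bounded, so is $c\tau^2$, and $\tau\to0$. We use (4.4) and (4.5) with $w'$ and $d_{w'}$ in place of $w$ and $d$, keeping $Z$ fixed. This leaves $a$ and $t$ unchanged, changes $\eta$ and $b$ by $o(1)$, and replaces $q$ by $q'=\nabla\chi(w')$. The remainders are uniform.

Up to a constant, $L_c(x,y)$ equals

$$E(x)=L(x,w')-f(0)+\frac c2\Big\|a+\frac\nu c\Big\|^2+\frac c2\Big\|\Pi_VG(x)-\frac{\tau^2}2q'\Big\|^2.$$

At the two points $(a,t,z)=(-\nu/c,\pm\tau,0)$, its values are $\pm(r+b)\tau^3+o(\tau^3)$. So the minimizer satisfies

$$E(x)\le-|r+b|\tau^3+o(\tau^3). \tag{4.10}$$

Put $\xi=\|x\|+\tau$. For positive constants $\sigma$ and $C$, (4.4) gives

$$L(x,w')-f(0)\ge\sigma\|z\|^2-C(\|a\|\|x\|+\|x\|^3).$$

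Since $\nu/c=O(\tau^2)$ and $1/c=o(\tau)$, we have $C\|a\|\|x\|\le\frac c4\|a+\nu/c\|^2+O(\xi^3)$. Thus (4.10) implies

$$\|z\|^2+c\Big\|a+\frac\nu c\Big\|^2+c\Big\|\Pi_VG(x)-\frac{\tau^2}2q'\Big\|^2=O(\xi^3).$$

As $c\xi\to\infty$, the last two norms are $o(\xi^2)$. Hence $\|a\|+\|z\|=o(\xi)$, and (4.5) gives $t^2=\tau^2+o(\xi^2)$. It follows that $\xi=O(\tau)$, and so

$$|t|/\tau\to1,\qquad a=-\nu/c+o(\tau^2),\qquad z=O(\tau^{3/2}).$$

Inserting these into (4.4) gives $E(x)\ge(r+b)t^3+o(\tau^3)$. Comparison with (4.10) determines the sign of $t$. Finally, (4.7) and (4.8) give (4.9). □

The third lemma describes a step with $y_\parallel$ inside $S$.

**Lemma 4.3.** *Suppose that $y\to w$, $\chi>0$, $c\chi\to\infty$ and $\nu=O(\chi)$. Then*

$$\nu^+=-\frac{\langle\eta,\nu\rangle\eta+o(\|\nu\|)}{c\chi},\qquad y^+_\parallel-y_\parallel=o(\|\nu\|). \tag{4.11}$$

*Proof.* Since $T(w)=\{w\}$, Proposition 2.1 gives (4.2). By (4.3) and (4.7),

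$$ca=-\nu+O(|t|)+o(\|\nu\|). \tag{4.12}$$

From (4.3), (4.5) and the bound on $z$, we eventually have

$$\chi^+\ge\chi+c\Big(\frac\kappa2t^2-C\|a\|^2\Big)\ge\frac\chi2+\frac\kappa4ct^2\ge\sqrt{\kappa c\chi/2}\;|t|.$$

Thus $|t|$ and $1/c$ are both $o(\chi^+)$. Equations (4.8) and (4.12) now yield

$$c\chi^+t\,(1+o(1))=-\langle\eta,\nu\rangle+o(\|\nu\|). \tag{4.13}$$

Therefore $\|x\|=O(\|\nu\|/(c\chi))$, and

$$\|y^+_\parallel-y_\parallel\|=O(c\|x\|^2)=O\big(\|\nu\|^2/(c\chi^2)\big)=o(\|\nu\|).$$

In particular, $\chi^+/\chi\to1$. Substitute (4.13) into (4.7). Since $\chi\to0$, the term $\|a\|=O(\|\nu\|/c)$ is $o(\|\nu\|/(c\chi))$, and (4.11) follows. □

**Theorem 4.1.** *Let (A) hold with $C^3$ data. Put $\hat y^0=y^0$. Suppose that $T(\hat y^k)=\{\hat y^{k+1}\}$ for $0\le k\le N$, and that $w=\hat y^{N+1}$ lies in $S$ and is strictly complementary. In each case below, if $c_0$ is large enough, every run converges to a KKT pair $(\bar x,y^\infty)$.*

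*(i) If $w$ satisfies SOSC, there is a constant $C$ such that*

$$\|y^{k+1}-y^\infty\|\le\frac C{c_k}\|y^k-y^\infty\|\qquad(k\ge N+1).$$

*For the other two cases, let $w$ be simple and $\Pi_V(w-\hat y^N)\ne0$. Scale $d$ so that $q=2\Pi_V(w-\hat y^N)$, and put $r=\langle\eta,\hat y^N-w\rangle$.*

*(ii) If $(r+b)(r+3b)>0$, then for $k\ge N+1$,*

$$\frac{\|y^{k+1}-y^\infty\|}{\|y^k-y^\infty\|}=(1+o(1))\,\frac{\|\eta\|^2}{|r+3b|}\cdot\frac{c_N^{1/2}}{c_k}. \tag{4.14}$$

*(iii) If $(r+b)(r+3b)<0$, then for $k\ge N+2$,*

$$\frac{\|y^{k+1}-y^\infty\|}{\|y^k-y^\infty\|}=(1+o(1))\,\frac{\|\eta\|^2\sqrt{\kappa|r+3b|}}{\kappa\|\eta\|^2+3b(r+3b)}\cdot\frac{c_N^{1/4}c_{N+1}^{1/2}}{c_k}. \tag{4.15}$$

*Here $o(1)\to0$ as $c_0\to\infty$, uniformly in $k$, in the nondecreasing penalty sequence, and in the choice of subproblem solutions.*

*Proof.* Consider any sequence of runs with $c_0\to\infty$. By Proposition 2.1, $y^N\to\hat y^N$ and $y^{N+1}\to w$. By the same proposition, steps whose starting points tend to $w$ satisfy (4.2). It suffices to treat the multipliers: their convergence implies $x^k\to\bar x$, as in the proof of Lemma 2.1.

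*Case (i).* The matrix $H$ is positive definite on $\mathcal C$. For a step starting near $w$, stationarity in the coordinates $(a,\Pi_{\mathcal C}x)$ gives $x=O(\|a\|)$ and $\nu^+=O(\|a\|)$. By (4.3),

$$\nu^+=O(\|\nu\|/c),\qquad y^+_\parallel-y_\parallel=O(\|\nu\|^2/c).$$

By induction, the iterates stay near $w$ and converge to a multiplier, with $\|\nu^k\|\le\|y^k-y^\infty\|\le2\|\nu^k\|$. This proves (i).

*The final phase in cases (ii) and (iii).* Suppose that, at a fixed index $j\ge N+1$,

$$y^j\to w,\quad\chi_j:=\chi(y^j)>0,\quad c_j\chi_j\to\infty,\quad\nu^j=t(\eta+o(1))\ \text{ with }\ 0\ne t=O(\chi_j). \tag{4.16}$$

Lemma 4.3 holds along every sequence satisfying its hypotheses. So it holds uniformly over all steps with

$$c\ge c_j,\qquad\|\nu\|\le\|\nu^j\|,\qquad\|y_\parallel-y^j_\parallel\|\le\|\nu^j\|,\qquad\chi\ge\chi_j/2.$$

Each such step has $\|\nu^+\|\le\frac12\|\nu\|$ and moves $y_\parallel$ by $o(\|\nu\|)$. By induction, all later steps are of this kind, since the total movement of $y_\parallel$ is $o(\|\nu^j\|)=o(\chi_j)$.

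Hence $y^k$ converges to a multiplier $y^\infty$. Uniformly for $k\ge j$,

$$\chi(y^k)=(1+o(1))\chi_j,\qquad\|y^k-y^\infty\|=(1+o(1))\|\nu^k\|.$$

By (4.11), if $\nu\ne0$ makes an angle of at most $\pi/4$ with the line $\mathbb R\eta$, then $\nu^+\ne0$ makes an angle $o(1)$ with it. So all the $\nu^k$ make an angle $o(1)$ with this line, and

$$\frac{\|y^{k+1}-y^\infty\|}{\|y^k-y^\infty\|}=(1+o(1))\frac{\|\eta\|^2}{c_k\chi_j}\qquad(k\ge j). \tag{4.17}$$

It remains to find $j$ and $\chi_j$.

*Step $N$.* Since $w\in T(\hat y^N)\cap S$, Lemma 2.2 shows that $w=\Pi_S\hat y^N$. By (4.6), the vector $\Pi_V(w-\hat y^N)$ is a positive multiple of $q$. So $d$ can be scaled as stated.

Put $w'=\Pi_Sy^N$. Then $w'\to w$, and (4.6) gives $\chi(w')=0$ and

$$y^N_\parallel=w'-\tfrac12c_N\tau^2\nabla\chi(w')\quad\text{with}\quad c_N\tau^2\to1.$$

Lemma 4.2 applies and yields

$$\chi(y^{N+1})=\big(\operatorname{sgn}(r+b)\,(r+3b)+o(1)\big)c_N^{-1/2}.$$

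In case (ii) this is positive, and (4.16) holds with $j=N+1$. Then (4.17) gives (4.14).

*Step $N+1$ in case (iii).* Now $\chi(y^{N+1})=-\delta$, where, by (4.9),

$$\delta=(|r+3b|+o(1))c_N^{-1/2},\qquad\nu^{N+1}=\frac{\delta}{r+3b}(\eta+o(1)).$$

Take $w'=\Pi_Sy^{N+1}$. By (4.6), the representation required in Lemma 4.2 holds with $\kappa c_{N+1}\tau^2=(1+o(1))\delta$. Since $c_{N+1}\ge c_N$, we have $c_{N+1}\tau\to\infty$. The parameter $r$ of that lemma is now

$$r'=\frac{\kappa\|\eta\|^2}{r+3b}.$$

Moreover,

$$2b(r+3b)=(r+3b)^2-(r+b)(r+3b)>0.$$

So $r'$ and $b$ have the same sign, and $(r'+b)(r'+3b)>0$. Lemma 4.2 gives (4.16) with $j=N+2$ and

$$\chi_j=(1+o(1))\,|r'+3b|\sqrt{|r+3b|/\kappa}\;c_N^{-1/4}c_{N+1}^{-1/2}.$$

Substitution into (4.17) proves (4.15). □

For a constant penalty parameter, the three cases give ratios $O(c^{-1})$, $\Theta(c^{-1/2})$ and $\Theta(c^{-1/4})$. The last two are not confined to exceptional initial multipliers.

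**Corollary 4.1.** *Let (A) hold with $C^3$ data.*

*(i) If $S$ contains a simple multiplier, then case (ii) of Theorem 4.1 holds with $N=0$ on a nonempty open set of initial multipliers. If $b\ne0$ at that multiplier, so does case (iii).*

*(ii) Suppose that there are only equality constraints, that $S\ne\emptyset$, and that each multiplier in $S$ is simple or satisfies SOSC. Then, for almost every $y^0$, one of the three cases holds with $N=0$.*

*Proof.* If $w=\Pi_Sy^0$ is simple, then (4.6) shows that $w=\Pi_{\Lambda(d)}y^0$. Hence $s(y^0)=\operatorname{dist}(y^0,S)$ and $T(y^0)=\{w\}$.

For (i), take a simple $w$ and $y^0=w-\frac12q+\lambda\eta$ with $\lambda\in\mathbb R$. Then $\Pi_Sy^0=w$, and $r=\lambda\|\eta\|^2$ can be any real number. The nearby points of $S$ with $\chi=0$ are simple, and $r$ and $b$ depend continuously on $y^0$. So the strict inequalities persist on open sets.

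For (ii), let $w=\Pi_Sy^0$. If $w$ satisfies SOSC, it is interior to $S$ relative to the affine set $\Lambda$. Then $w=\Pi_\Lambda y^0$, and again $T(y^0)=\{w\}$. So the theorem applies unless $\Pi_\Lambda y^0$ lies on the boundary of $S$ in $\Lambda$, or $(r+b)(r+3b)=0$.

The first exceptional set is null because $S$ is convex. For fixed $\Pi_\Lambda y^0\notin S$, the number $b$ is fixed and $r$ is a nonconstant affine function of $y^0-\Pi_\Lambda y^0$. So the second set is null by Fubini's theorem. □

**Example 4.1.** On a ball around the origin, consider

$$\min\ x_2^3-x_1x_2\quad\text{s.t.}\quad x_1=0,\quad\tfrac12x_2^2=0.$$

Here $\Lambda=\{0\}\times\mathbb R$ and $S=\{0\}\times\mathbb R_+$. The multiplier $0$ is simple, and the other points of $S$ satisfy SOSC.

Let $y^0=(y_1,y_2)$, and use a constant penalty $c$. If $y_2>0$, the ratio is $O(1/c)$. If $y_2<0$, then $r=(2|y_2|)^{1/2}y_1$ and $b=(2|y_2|)^{3/2}$. So the ratio has order $c^{-1/4}$ in the sector $6y_2<y_1<2y_2$. It has order $c^{-1/2}$ in the rest of the half-plane $y_2<0$, apart from the two bounding rays. For $y^0=(0,-\frac12)$ and $y^0=(-2,-\frac12)$, it is asymptotic to $\frac13c^{-1/2}$ and $\frac{\sqrt2}7c^{-1/4}$, respectively.

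In cases (ii) and (iii) of Theorem 4.1, convergence is still Q-superlinear if $c_k\to\infty$. However, with $N=0$, the initial penalty appears in the numerators of (4.14) and (4.15). A larger $c_0$ leaves the limit closer to a critical multiplier. For given later penalties, it therefore worsens the leading-order ratio at every step of the final phase.
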